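# Tight Gradient Complexity of Superposition Training over Multi-Width Convex Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Superposition training (ST), the local training rule of slimmable federated learning (SlimFL), minimizes a weighted average of one loss over $S$ nested width configurations. This paper determines how accurately any randomized algorithm can do so with $N$ gradient evaluations of the loss. Suppose that the loss is convex and $L$-smooth, gradients are exact, a minimizer has norm at most $R$, every width has weight at least $1/(2S)$, and the dimension is unrestricted. We prove that the optimal error is $\Theta(LR^2\min\{S,N\}/N^2)$. The cost of a given accuracy therefore grows as $\sqrt S$ and then stops growing. For quadratic losses and $S\ge 12N$, the optimal error is instead $\Theta(LR^2/N^{3/2})$. When the widths are numerous, we also obtain matching bounds for noisy gradients, for several independent width multipliers, and for strongly convex losses with at least half of the weight on the full model.

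## I. Introduction

A slimmable model contains narrower models that share its parameters, so each device can run the width that its energy budget allows. SlimFL [1] trains such a model by ST, which evaluates every width in every step and adds the gradients. For two widths and a smooth, strongly convex loss, [1] gives an $O(1/t)$ error bound after $t$ rounds, and leaves additional widths to future work. Universally slimmable networks [2] and ordered dropout [3] allow a great many widths. We ask how much computation these widths must cost, counted in gradient evaluations, or *passes*.

Existing guarantees are of two kinds. The first visits all widths, in every step as in ST or periodically as in finite-sum methods, and so spends at least $S$ passes. The second samples one width per step. It avoids the factor $S$, but has the Monte Carlo rate even with exact gradients: $N^{-1/2}$ for convex losses and $N^{-1}$ for strongly convex losses.

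Neither kind uses the nesting. Sort the widths and cut them into $n$ strata of equal weight. Each parameter is switched on only once, so its mask is constant on all strata but one. We use this to square both Monte Carlo rates. We then construct losses that hide separate information at each width, and show that no algorithm does better.

Our contributions are as follows.

1. We give a stratified version of ST (see **Algorithm 1**) whose error bound is independent of the number of widths and of their weights, provided that the full model has half of the weight in the strongly convex case.
2. We prove that it is optimal among all randomized algorithms when $S\ge2N$ and the weights are balanced (see **Theorem 1**).
3. For convex losses, exact gradients and balanced weights, we find the optimal error for every $S$ and $N$, with no logarithmic gap (see **Theorem 2**).
4. We show that quadratic losses have a different optimal exponent (see **Theorem 3**), and that independent width multipliers weaken the benefit of nesting (see **Proposition 1**).

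**Table I.** Optimal error divided by $LR^2$, for exact gradients, weights $w_j\ge1/(2S)$ and unrestricted dimension. The last column also needs $w_S\ge1/2$ and $\kappa=L/\mu\ge8$.

| Loss | Widths | Convex | $\mu$-strongly convex |
|---|---|---|---|
| Smooth | $S\le 2N$ | $\Theta(S/N^2)$ | not determined here |
| Smooth | $S\ge2N$ | $\Theta(1/N)$ | $\Theta(\min\{1/N,\ \kappa/N^2\})$ |
| Quadratic | $S\ge12N$ | $\Theta(N^{-3/2})$ | $\Theta(\min\{N^{-3/2},\ \kappa/N^3\})$ |

## II. Related Work

### A. Multi-Width Networks & Masked Training

Gradient descent with masked parameters is analyzed in [4]. The closest formulation is MAST [5], which minimizes the expected loss under a random sketch of the model by stochastic and variance-reduced methods. Stationarity bounds for ordered dropout appear in [6]. These results are upper bounds for particular algorithms. To our knowledge, the optimal rates for nested masks were unknown. Architectures in which one pass serves all widths [7] change the oracle and lie outside our model.

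### B. Variance Reduction & Stratified Sampling

Algorithm 1 is SVRG [8] with an estimated anchor gradient of growing accuracy, as in [9]. Stratified sampling is classical [10]. The new step is an anchor estimate whose variance is $O(n^{-2})$ for nested masks. We also use decreasing regularization [11], the replace-one argument of [12], and the following two results.

**Fact A** [13, Theorem 2.1]. Let $J=\frac1n\sum_{i=1}^nf_i+\frac\tau2\|\cdot\|^2$, with each $f_i$ convex and $L$-smooth. Then $O(n+\sqrt{nL/\tau})$ component gradients suffice to divide the expected optimality gap by $4$.

**Fact B** [14, Theorem 2 and Corollary 3]. Let $J=\sum_{i=1}^nf_i$ be $\tau$-strongly convex, with each $f_i$ convex and $L_i$-smooth. Put $\mathcal K=n+\sum_i\sqrt{L_i/\tau}$. Then $O(\mathcal K\log(\mathcal K/\delta))$ component gradients suffice to multiply the expected optimality gap by $\delta$.

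### C. Oracle Lower Bounds

Woodworth and Srebro [15] prove that an average of $S$ arbitrary smooth convex functions needs $\Omega(S+\sqrt{SLR^2/\varepsilon})$ component queries for small $\varepsilon$. This does not cover our problem. Our components are restrictions of a single convex function, and the algorithm may query that function anywhere, including at mixtures of widths. Indeed, Theorem 2 can use far fewer than $S$ passes.

Our first construction uses chains of affine pieces [16], their smoothing [17], and random hidden directions [15]. We place the chains in disjoint caps of a paraboloid, as in entropy bounds for convex functions [18], and let the masks select the cap. Our second construction uses Gaussian conditioning, as in matrix-vector lower bounds [19].

## III. Multi-Width Model and Training

### A. Objective and Oracle

Let $P_1\preceq\dots\preceq P_S=I$ be diagonal $0/1$ matrices on $\mathbb R^d$, and let $w_j>0$ sum to one. In the notation of [1], $P_j\theta=\theta\odot\Xi_j$. As in the analysis of [1], all widths use the same loss $F$, without distillation. The objective and its gap are

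$$G(\theta)=\sum_{j=1}^Sw_jF(P_j\theta),\qquad \Delta(\theta)=G(\theta)-\min G. \tag{1}$$

**Assumption 1 (Smoothness and convexity).** $F$ is $L$-smooth and $\mu$-strongly convex, with $0\le\mu\le L/8$. If $\mu>0$, then $w_S\ge1/2$, as for the weights $(1/2,1/2)$ of SlimFL. Thus $G$ is $(\mu/2)$-strongly convex.

**Assumption 2 (Bounded optimum).** $G$ has a minimizer $\theta^*$ with $\|\theta^*\|\le R$.

**Assumption 3 (Bounded gradient variance).** A pass at any $x\in\mathbb R^d$ returns $\tilde\nabla F(x)$. Given the past, this vector has mean $\nabla F(x)$ and variance at most $\sigma^2$.

In the convergence proof of [1], data sampling and decoding failures likewise enter through a variance bound. Our lower bounds apply to a federated system with identical data and perfect links, where $N$ counts the passes of all devices.

For given weights, let $\mathcal E_N$ be the minimax value of $\mathbb E\Delta(\hat\theta)$ over randomized algorithms with $N$ passes, in the worst case over dimensions and masks. The algorithm knows the masks, the weights and $L,\mu,R,\sigma$. Let $\mathcal E_N^{\rm quad}$ be the same quantity for quadratic $F$ and $\sigma=0$. All implied constants are absolute unless indicated. Define

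$$\psi(\gamma)=\min\Big\{\gamma R,\frac{\gamma^2}{\mu}\Big\},\qquad \gamma_n=\frac{LR}n+\frac{\sigma}{\sqrt n},$$

with $\psi(\gamma)=\gamma R$ when $\mu=0$.

We call the weights *balanced* if $w_j\ge1/(2S)$ for all $j$. In that case, for every $m\le S$, the widths split into $m$ consecutive groups, each of weight at least $\lfloor S/m\rfloor/(2S)\ge1/(4m)$.

Hard instances will be built in convenient units. Consider a family of $8$-smooth, $\nu$-strongly convex losses with $\nu\ge8\mu/L$ and $\|\theta^*\|\le R_0$, on which every algorithm has expected gap at least $\varepsilon_0$. The rescaled losses $\frac{LR^2}{8R_0^2}F(R_0x/R)$ show that

$$\mathcal E_N\ge\frac{LR^2\varepsilon_0}{8R_0^2}. \tag{2}$$

In our constructions, widths in the same group have the same mask. They can be made distinct by adding coordinates $x_i$ that enter $F$ only through $\frac\nu2x_i^2$.

### B. Stratified Superposition Training

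For $s\in[0,1)$, set $P(s)=P_j$ when $\sum_{i<j}w_i\le s<\sum_{i\le j}w_i$. Then $G(\theta)=\int_0^1F(P(s)\theta)\,ds$.

Draw $s_r$ uniformly from $[\frac{r-1}n,\frac rn)$, independently for $r=1,\dots,n$. Let $M_r=\mathbb EP(s_r)$ be the *soft mask* of stratum $r$. With $2n$ passes, we form

$$\hat g_n(\theta)=\frac1n\sum_{r=1}^n\Big[P(s_r)\tilde\nabla F(P(s_r)\theta)-(P(s_r)-M_r)\tilde\nabla F(M_r\theta)\Big]. \tag{3}$$

**Algorithm 1: Stratified ST.** Start from $\tilde\theta=0$. Run the following stage for $n=1,2,4,\dots$ as long as the budget allows, and return $\tilde\theta$.

1. Compute $\hat g=\hat g_n(\tilde\theta)$.
2. Set $\lambda_n=\max\{\mu/2,\gamma_n/R\}$, $\eta=1/(96n\lambda_n)$ and $\theta_0=\tilde\theta$.
3. For $t=0,\dots,3072n-1$, draw a width $j$ with probability $w_j$ and set
$$v_t=P_j\tilde\nabla F(P_j\theta_t)-P_j\tilde\nabla F(P_j\tilde\theta)+\hat g.$$
Let $\theta_{t+1}$ be the projection of $\theta_t-\eta v_t$ onto the ball $\{\|\theta\|\le R\}$.
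4. Replace $\tilde\theta$ by the average of $\theta_0,\dots,\theta_{3072n-1}$.

Stage $n$ costs $O(n)$ passes. We have not optimized the constants.

## IV. Complexity Analysis for Smooth Convex Losses

The first two lemmas analyze Algorithm 1. The third provides the hard instances.

**Lemma 1 (Stratified gradient variance).** For every $\theta$,
$$\mathbb E\|\hat g_n(\theta)-\nabla G(\theta)\|^2\le\frac{L^2\|\theta\|^2}{4n^2}+\frac{2\sigma^2}n.$$

*Proof.* The subtracted term in (3) has mean zero, so the estimate is unbiased. Given the $s_r$, the $2n$ oracle errors are martingale differences multiplied by matrices of norm at most one. They contribute at most $2\sigma^2/n$.

Without these errors, the summands are independent, and the $r$-th equals
$$M_r\nabla F(M_r\theta)+P(s_r)\big[\nabla F(P(s_r)\theta)-\nabla F(M_r\theta)\big].$$
Its first term is deterministic, so its variance is at most $L^2\mathbb E\|(P(s_r)-M_r)\theta\|^2$. Each diagonal entry of $P(s)$ is a monotone $0/1$ function. It varies on at most one stratum, where its variance is at most $1/4$. Hence $\sum_r\mathbb E\|(P(s_r)-M_r)\theta\|^2\le\|\theta\|^2/4$. ∎

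**Lemma 2 (Per-stage progress).** Let $\varepsilon_n=\gamma_n^2/\lambda_n$. Under Assumptions 1–3, stage $n$ maps $\tilde\theta$ to a point whose expected gap is at most $\Delta(\tilde\theta)/8+7\varepsilon_n$.

*Proof.* Put $e=\hat g-\nabla G(\tilde\theta)$. Lemma 1 gives $\mathbb E\|e\|^2\le2\gamma_n^2$. Each $f_j=F(P_j\,\cdot)$ is convex and $L$-smooth, and $\nabla G(\theta^*)=0$. Therefore
$$\sum_jw_j\|\nabla f_j(\theta)-\nabla f_j(\theta^*)\|^2\le2L\Delta(\theta).$$
Apart from two oracle errors, $v_t$ equals
$$[\nabla f_j(\theta_t)-\nabla f_j(\theta^*)]-[\nabla f_j(\tilde\theta)-\nabla f_j(\theta^*)-\nabla G(\tilde\theta)]+e,$$
and the second bracket is centered. Conditionally on the past, $v_t$ thus has mean $\nabla G(\theta_t)+e$, and
$$\mathbb E_t\|v_t\|^2\le6L\Delta(\theta_t)+6L\Delta(\tilde\theta)+3\|e\|^2+2\sigma^2.$$

Write $d_t=\|\theta_t-\theta^*\|\le2R$. Projection does not increase this distance, so strong convexity gives
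$$\mathbb E_td_{t+1}^2\le d_t^2-2\eta\Delta(\theta_t)+\eta\big(2\|e\|d_t-\tfrac\mu2d_t^2\big)+\eta^2\mathbb E_t\|v_t\|^2.$$
The term in parentheses is at most $\min\{4R\|e\|,2\|e\|^2/\mu\}$, whose expectation is at most $6\varepsilon_n$. Since $n\lambda_n\ge L$, we have $6\eta L\le1/16$. Summing over $t$ and applying Jensen's inequality bounds the new expected gap by
$$\frac{\lambda_n}{32}d_0^2+\frac{\Delta(\tilde\theta)}{16}+6\varepsilon_n+\eta(6\gamma_n^2+2\sigma^2).$$
The first term is at most $\Delta(\tilde\theta)/16$ if $\lambda_n=\mu/2$, and at most $\varepsilon_n/8$ otherwise. The last is at most $\varepsilon_n/12$, because $\sigma^2\le n\gamma_n^2$. ∎

For the lower bound, we split the parameters into *gates* $z$, which are masked, and a block $y$, which every width contains. Each gate pattern exposes a different chain of hidden directions in $y$. The difficulty is to keep $F$ convex while ensuring that no query, masked or not, exposes two new directions at once.

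**Lemma 3 (One hidden direction per pass).** Let $\chi_1,\dots,\chi_m\in\{0,1\}^q$ be distinct, and let $W_i\ge\omega>0$ sum to one. Let $T\ge1$ be an integer and let $\omega/(2T^2)\le\nu\le1$, with $\nu=\omega/(2T^2)$ if $T>1$. Put
$$Y=\frac{m\omega^2}{\nu^2T^4}\le4m.$$
There is a random $2$-smooth, $\nu$-strongly convex loss $F$ such that $G(z,y)=\sum_iW_iF(\chi_i\odot z,y)$ has the following properties.

- It has a minimizer with $\|\theta^*\|^2\le q+Y$.
- Every algorithm with $N\le mT/2$ exact passes has expected gap at least $2^{-16}\nu Y$, even if passes also return values of $F$.

*Proof.* **Step 1: the loss.** Let $y$ consist of $mT$ blocks of dimension $d_0$, indexed by $i\le m$ and $t\le T$. Let $u_{it}$ be a uniformly random unit vector in block $(i,t)$. These vectors are independent and orthonormal. Set
$$b=\frac1{128},\qquad g=\frac{1}{32T^{3/2}},\qquad g_i=\frac{g\omega}{W_i}\le g,\qquad c_i=\frac{\mathbf 1+\chi_i}2.$$
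The centers $c_i$ are at distance at least $1/2$ from each other. Let $Q(z)=\frac12\|z-\mathbf 1\|^2$. Its tangent at $c_i$ is
$$\ell_i(z)=Q(z)-\tfrac12\|z-c_i\|^2,\qquad \nabla\ell_i=\chi_i-c_i.$$
Let $\Phi$ be the maximum of the *base* $Q(z)+(\|y\|-\sqrt m)_+$ and the affine *pieces*
$$h_{it}(z,y)=\ell_i(z)+b-2tg_i^2+g_i\langle u_{it},y\rangle.$$
The pieces $h_{i1},\dots,h_{iT}$ form *chain* $i$. For $x=(z,y)$, define
$$F(x)=\min_{x'}\Big\{\Phi(x')+\tfrac12\|x-x'\|^2\Big\}+\frac\nu2\big(\|z-\mathbf 1\|^2+\|y\|^2\big).$$
The first term is the Moreau envelope of $\Phi$. It is convex and $1$-smooth, and its gradient is $x-\operatorname{prox}_\Phi(x)$, where $\operatorname{prox}_\Phi(x)$ is the minimizing $x'$.

**Step 2: the minimizer.** Define
$$\alpha_{it}=\frac1T+\frac{T+1-2t}{1+W_i/\nu},\qquad y^*=-\frac{g\omega}\nu\sum_{i,t}\alpha_{it}u_{it}.$$
We have $\sum_t\alpha_{it}=1$ and $|\alpha_{it}-1/T|\le(T-1)\nu/\omega\le1/(2T)$. Consequently $\|y^*\|^2\le9Y/4096\le m/100$.

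Let $y^{(i)}=y^*-g_i\sum_t\alpha_{it}u_{it}$, and consider the point $(c_i,y^{(i)})$. Since $\|y^{(i)}\|<\sqrt m$, the base equals $Q(c_i)$ there. Pieces of other chains are at most $Q(c_i)-1/8+b$. All pieces of chain $i$ take the same value,
$$Q(c_i)+b-g_i^2\Big(T+1+\frac{1+W_i/\nu}T\Big)\ \ge\ Q(c_i)+b-5Tg^2\ \ge\ Q(c_i).$$
Here we used $g_i^2W_i/\nu\le g^2\omega/\nu\le2T^2g^2$.

Thus every piece of chain $i$ attains the maximum, and
$$\Big(\chi_i-c_i,\ g_i\sum_t\alpha_{it}u_{it}\Big)=(\chi_i,y^*)-(c_i,y^{(i)})$$
is a subgradient of $\Phi$ at $(c_i,y^{(i)})$. This point is therefore $\operatorname{prox}_\Phi(\chi_i,y^*)$, and
$$\nabla F(\chi_i,y^*)=\Big((\tfrac12+\nu)(\chi_i-\mathbf 1),\ g_i\sum_t\alpha_{it}u_{it}+\nu y^*\Big).$$
The mask $\chi_i$ removes the first component. The second components average to zero under the weights $W_i$. Hence $\theta^*=(\mathbf 1,y^*)$ minimizes $G$, and it satisfies the norm bound. Since $G-\frac\nu2\|y\|^2$ is convex,
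$$\Delta(z,y)\ge\frac\nu2\|y-y^*\|^2. \tag{4}$$

**Step 3: a simulated oracle.** The simulator keeps a revealed prefix of each chain, initially empty. It handles a query $x=(z,y)$ as follows.

1. It forms the maximum $\Phi^0$ of the base and the revealed pieces, and computes $x^0=(z^0,y^0)=\operatorname{prox}_{\Phi^0}(x)$.
2. It finds a center $c_i$ nearest to $z^0$ and reveals the next piece of chain $i$, if one remains.
3. It forms the new maximum $\Phi^1$, computes $x^1=(z^1,y^1)=\operatorname{prox}_{\Phi^1}(x)$, and answers as if $\Phi$ were $\Phi^1$.

Given the simulated history, the unrevealed vectors remain independent and uniform. Call a run *good* if, at each query with $\|y\|\le2\sqrt m+2$, every previously unrevealed $u_{jt}$ satisfies $|\langle u_{jt},y\rangle|\le g_j/2$. By Chebyshev's inequality and a union bound, a run is good with probability at least $7/8$ once $d_0$ is large. The required $d_0$ does not depend on the algorithm.

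**Step 4: good runs are answered correctly.** It suffices to show $\Phi(x^1)=\Phi^1(x^1)$. Indeed, $\Phi\ge\Phi^1$ then implies that both functions have the same proximal point and the same envelope value at $x$.

Suppose first that $\|y\|>2\sqrt m+2$. Since $\Phi^1$ is $1$-Lipschitz in $y$, we have $\|y^1\|>2\sqrt m+1$. At $x^1$, every piece is then at most $Q(z^1)+b+\|y^1\|/2$, which is below the base.

Now suppose that $\|y\|\le2\sqrt m+2$. For $k\in\{0,1\}$, the optimality condition for $x^k$ gives
$$y^k=\xi\Big(y-\sum\zeta_{jt}g_ju_{jt}\Big),\qquad \xi\in(0,1],\quad\zeta_{jt}\in[0,1],$$
where the sum runs over the pieces of $\Phi^k$. Hence every piece that was unrevealed before the query satisfies
$$\langle u_{jt},y^k\rangle\le g_j/2,\qquad h_{jt}(x^k)\le\ell_j(z^k)+b. \tag{5}$$

The newly revealed vector has inner product at least $-3g_i/2$ with $y^1$. Later pieces of chain $i$ have offsets lower by at least $2g_i^2$. By (5), they do not exceed the new piece at $x^1$.

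It remains to treat the chains $j\ne i$. Let $\Psi^k=\Phi^k+\frac12\|\cdot-x\|^2$. By strong convexity, (5) and $\ell_i\le Q$,
$$\Psi^0(x^0)+\tfrac12\|x^1-x^0\|^2\le\Psi^0(x^1)\le\Psi^1(x^1)\le\Psi^1(x^0)\le\Psi^0(x^0)+b.$$
So $\|x^1-x^0\|\le1/8$. The choice of $i$ gives $\|z^0-c_j\|\ge1/4$, and therefore $\|z^1-c_j\|\ge1/8$. By (5), each unrevealed piece of chain $j$ is at most $Q(z^1)-1/128+b=Q(z^1)$ at $x^1$. This does not exceed the base.

**Step 5: the error.** Let $\hat y$ be the output of the simulated run, and let $Z$ count the unrevealed vectors with $\langle u_{it},\hat y\rangle\ge0$. At least $mT/2$ vectors are unrevealed, so symmetry gives $\mathbb EZ\ge mT/4$. As $Z\le mT$, we obtain $\mathbb E[Z\mathbf 1_{\rm good}]\ge mT/8$.

Each counted vector contributes at least $(g\omega/(2\nu T))^2$ to $\|\hat y-y^*\|^2$. A good run coincides with the true run. By (4), the true expected gap is at least
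$$\frac\nu2\cdot\frac{g^2\omega^2}{4\nu^2T^2}\cdot\frac{mT}8=2^{-16}\nu Y.\qquad∎$$

To apply Lemma 3 with balanced weights, split the widths into $m$ consecutive groups of weight at least $\omega=1/(4m)$. Put $y$ in the narrowest width, and let gate $i$ first appear in group $i$. Then $q=m$ and $\|\theta^*\|^2\le5m$. For $\nu,T$ as in the lemma, with $\nu\ge8\mu/L$ and $N\le mT/2$, inequality (2) yields

$$\mathcal E_N=\Omega\Big(\frac{LR^2}{m^2T^4\nu}\Big). \tag{6}$$

**Theorem 1 (Optimal error with many widths).** Under Assumptions 1–3, for every $S$ and every admissible choice of weights, Algorithm 1 with $N$ passes achieves
$$\mathbb E\Delta(\hat\theta)=O\Big(\psi\Big(\frac{LR}N+\frac\sigma{\sqrt N}\Big)\Big).$$
If the weights are balanced, $S\ge2N$ and $\sigma\le LR\sqrt N$, then $\mathcal E_N=\Theta(\psi(\gamma_N))$.

*Proof.* We have $\Delta(0)\le LR^2/2\le\varepsilon_1$ and $\varepsilon_n\le4\varepsilon_{2n}$. By Lemma 2 and induction, the expected gap after stage $n$ is at most $14\varepsilon_n\le28\psi(\gamma_n)$. The last completed stage has $n=\Theta(N)$. If no stage is completed, then $N=O(1)$ and the bound on $\Delta(0)$ suffices.

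For the lower bound, take $m=2N$, $T=1$ and $\nu=\max\{8\mu/L,1/(8m)\}$ in (6). This gives $\mathcal E_N=\Omega(\psi(LR/N))$.

The noise term follows from the classical two-point argument, which works for every $S$. For $\sigma>0$, put $\gamma=\sigma/\sqrt N$, $\lambda=\max\{\mu,\gamma/R\}\le L$ and $r=\gamma/(2\lambda)\le R$. Take $F_\pm(x)=\frac\lambda2\|x\mp re_1\|^2$, where every width contains the first coordinate. Add Gaussian noise of variance $\sigma^2$ to that coordinate of the gradient.

The two transcripts have relative entropy at most $1/2$, and hence total variation distance at most $1/2$. For one of the two signs, the gap is at least $\lambda r^2/2$ with probability at least $1/4$. Thus $\mathcal E_N\ge\psi(\gamma)/32$. Finally, $\psi(\gamma+\gamma')\le4\max\{\psi(\gamma),\psi(\gamma')\}$. ∎

**Theorem 2 (Optimal error for any number of widths).** Under Assumptions 1–3 with $\mu=\sigma=0$ and balanced weights, for all $S,N\ge1$,
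$$\mathcal E_N=\Theta\Big(\frac{LR^2\min\{S,N\}}{N^2}\Big).$$
The upper bound holds for arbitrary weights.

*Proof.* For the lower bound, take $m=\min\{S,2N\}$, $T=\lceil2N/m\rceil$ and $\nu=1/(8mT^2)$ in (6).

For $N\le2S$, the upper bound is Theorem 1. Otherwise, spend half of the budget on Algorithm 1. With $\tau=L/S$ and an absolute constant $C\ge1$, its output satisfies
$$\mathbb E\big[\Delta(\theta)+\tfrac\tau2\|\theta\|^2\big]\le C\tau R^2. \tag{7}$$
Repeating width $j$ exactly $\lceil Sw_j\rceil$ times, with suitable scaling, writes $G$ as a uniform average of at most $2S$ convex, $2L$-smooth functions. Apply Fact A to $G+\frac\tau4\|\cdot\|^2$. Its minimum lies between $\min G$ and $\min G+\tau R^2/4$, so the result satisfies (7) with $\tau/2$ in place of $\tau$.

Each halving costs $O(\sqrt{SL/\tau})$ passes, since $\tau\le L/S$. These costs grow geometrically, so the remaining budget reaches $\tau=O(LS/N^2)$. ∎

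The two theorems have the following consequences.

**The cost of widths saturates.** Put $\Lambda=LR^2/\varepsilon$. In the setting of Theorem 2, for $\Lambda$ above an absolute constant, accuracy $\varepsilon$ takes $\Theta(\min\{\sqrt{S\Lambda},\Lambda\})$ passes. Widths beyond the first $\Lambda$ add only a constant factor.

**Equal weights are a worst case.** The bound in [1] is minimized by equal ST weights. In Theorem 2, the upper bound holds for all weights and the lower bound holds for equal ones. In that setting, no weighting is harder to optimize by more than a constant factor.

**Noise eventually dominates.** Once $N\ge\max\{L^2R^2/\sigma^2,\ \sigma^2/(L^2R^2)\}$, the proof of Theorem 1 gives $\mathcal E_N=\Theta(\psi(\sigma/\sqrt N))$ for every $S$. This is the rate for a single model.

The same lemmas cover models whose parts are slimmed separately. Suppose that the parameters form $k$ disjoint blocks. Each block has its own chain of $S$ masks with balanced weights, and $G$ averages over independent choices of the $k$ widths.

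**Proposition 1 (Independent width multipliers).** If $\mu=\sigma=0$ and $S^k\ge2N$, the minimax error is $\Theta(LR^2N^{-1/2-1/(2k)})$, with constants depending only on $k$.

*Proof.* Index the masks by $s\in[0,1)^k$. For $n$ a power of two, halve the axes cyclically to obtain $n$ equal boxes. Each axis is cut into at least $n^{1/k}/2$ intervals, so each mask entry varies on at most $2n^{1-1/k}$ boxes. With the boxes as strata, the proof of Lemma 1 gives variance at most $\gamma_n^2$ on the ball of radius $R$, where now $\gamma_n=LRn^{-1/2-1/(2k)}$. Since $LR/n\le\gamma_n\le2\gamma_{2n}$, Lemma 2 and the induction in Theorem 1 apply unchanged.

For the lower bound, split each chain into $M=\lceil(2N)^{1/k}\rceil$ groups and give it $M$ gates. Apply Lemma 3 with
$$m=M^k,\quad q=kM,\quad \omega=(4M)^{-k},\quad T=1,\quad \nu=4^{-k}M^{-(k+1)/2}.$$
Then $Y=M$, and (2) gives the bound $\Omega(LR^2\nu/(k+1))$. ∎

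## V. Complexity Analysis for Quadratic Losses

Let $F(x)=\frac12x^\top Ax-a^\top x$ and $\sigma=0$. One pass at the origin reveals $a$, after which a pass is a product with $A$. Linearity allows one query to carry a signed combination of all widths.

Define the diagonal matrices
$$D_0=\int_0^1P(s)\,ds,\qquad D_k=\int_0^1\sqrt2\cos(\pi ks)P(s)\,ds\quad(k\ge1),$$
and put $A_k=D_kAD_k\succeq0$. By Parseval's identity, applied entrywise, the Hessian of $G$ is $\bar A=\sum_{k\ge0}A_k$.

Each diagonal entry of $P(s)$ is the indicator of an interval ending at $1$. For $k\ge1$, this gives $\|D_k\|\le\sqrt2/(\pi k)$ and $\|A_k\|\le L/(4k^2)$. Assumption 1 gives $A_0\succeq\frac\mu4I$.

Given $n$, draw $k>n$ with probability $\frac n{k(k-1)}$ and set $X=\frac{k(k-1)}nA_k$. Then $0\preceq X\preceq\frac L{4n}I$. For independent copies $X_i$ and a regularization $\tau\ge0$, set
$$K=\bar A+\tau I,\qquad \hat K_n=\tau I+\sum_{k=0}^nA_k+\frac1n\sum_{i=1}^nX_i.$$
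We have $\mathbb E\hat K_n=K$, and a product with $\hat K_n$ costs $2n+1$ passes. Write $\|v\|_H^2=v^\top Hv$.

**Lemma 4 (Accuracy of the sampled Hessian).** For every $\theta$,
$$\mathbb E\|(\hat K_n-K)\theta\|^2\le\frac{L^2\|\theta\|^2}{16n^3}.$$
If $A_0+\tau I\succeq\frac\lambda4I$ and $\rho:=L/(\lambda n^2)\le1/8$, then for every vector $g$,
$$\mathbb E\|\hat K_n^{-1}g-K^{-1}g\|_K^2\le8\rho\|g\|_{K^{-1}}^2.$$

*Proof.* The first bound follows from independence and $\|X_i\|\le L/(4n)$.

For the second, let $v=\hat K_n^{-1}g$. Replace $X_1$ by an independent copy $X'$ to obtain $\hat K'$ and $v'$. Then $v'-v=\frac1n\hat K'^{-1}(X_1-X')v$, so
$$\|v'-v\|_{X_1}\le\rho\,(\|v\|_{X_1}+\|v\|_{X'}).$$
Put $r_0^2=\mathbb E\|v\|_{X_1}^2$ and $r_1^2=\mathbb E\|v\|_{X'}^2=\mathbb E\|v'\|_{X_1}^2$. Minkowski's inequality gives $r_1-r_0\le\rho(r_0+r_1)$. By exchangeability,
$$\mathbb E\,v^\top(K-\hat K_n)v=r_1^2-r_0^2\le\frac{4\rho r_0^2}{(1-\rho)^2}\le8\rho r_0^2.$$
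Let $V=\mathbb E\,v^\top\hat K_nv=\mathbb E\,g^\top v$ and $V^*=\|g\|^2_{K^{-1}}$. We have $r_0^2\le V$. Also $V\ge V^*$, by convexity of $H\mapsto g^\top H^{-1}g$. Therefore
$$\mathbb E\|v-K^{-1}g\|_K^2=\mathbb E\,v^\top Kv-2V+V^*\le V^*-(1-8\rho)V\le8\rho V^*.\qquad∎$$

**Lemma 5 (Hard quadratic losses).** If the weights are balanced and $S\ge12N$, then $\mathcal E_N^{\rm quad}=\Omega(\psi(LR/N^{3/2}))$.

*Proof.* **Step 1: the loss.** Let $m=2N$ and $\nu=\max\{8\mu/L,m^{-3/2}\}\le1$. Split the widths into $6m$ consecutive groups of weight at least $1/(24m)$, and merge the last $3m+1$ of them. This leaves $3m$ groups, with weights $W_k\ge1/(24m)$ and tail weights $p_k=\sum_{k'\ge k}W_{k'}\ge1/8$. Let $P_{(k)}$ be the mask of group $k$.

For $k\le3m$, a scalar $z_k$ first appears in group $k$. For $r\le m$, a block $y_r\in\mathbb R^{d_0}$ first appears in group $3r-1$. Let $U_1,\dots,U_m\in\mathbb R^{d_0\times m}$ have independent $\mathcal N(0,1/d_0)$ entries. Define a linear map $\Gamma$ into $\mathbb R^m$ and a loss by
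$$(\Gamma x)_i=z_{3i-2}+z_{3i-1}+z_{3i}+\frac1{\sqrt m}\sum_{r=1}^m\langle U_re_i,y_r\rangle,$$
$$F(x)=\tfrac12\|\Gamma x\|^2+\tfrac\nu2\|x\|^2-\langle a,z\rangle.$$
The deterministic vector $a$ is chosen in the next step.

**Step 2: the minimizer.** Let $\beta_r=1/(\nu p_{3r-1}m^{3/2})$, so that $1/(\nu m^{3/2})\le\beta_r\le8$. Define $\theta^\circ=(z^\circ,y^\circ)$ by
$$y_r^\circ=\beta_rU_re_r,\quad z^\circ_{3i-2}=\frac1{mW_{3i-2}},\quad z^\circ_{3i}=\frac1{mW_{3i-1}},\quad z^\circ_{3i-1}=-z^\circ_{3i-2}-z^\circ_{3i}-\frac{\beta_i}{\sqrt m}.$$

Suppose for the moment that $U_r^\top U_r=I$ for all $r$. Then $W_k\Gamma P_{(k)}\theta^\circ$ equals $e_i/m$, $-e_i/m$ and $0$ for $k=3i-2$, $3i-1$ and $3i$, respectively. The sum over $k\ge3r-1$ is $-e_r/m$, and so
$$\nabla_{y_r}G(\theta^\circ)=-m^{-3/2}U_re_r+\nu p_{3r-1}y_r^\circ=0.$$
The derivative in $z_k$ is a deterministic number minus $p_ka_k$. Choose $a_k$ to make it vanish. In this case we also have $\|\theta^\circ\|^2\le m(2\cdot24^2+56^2+8^2)<66^2m$.

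For the Gaussian matrices, $U_r^\top U_r\to I$ in probability as $d_0\to\infty$. Hence $\Gamma\Gamma^\top\to4I$ and $\|\nabla G(\theta^\circ)\|\to0$. As $G$ is $(\nu/8)$-strongly convex, $\|\theta^*-\theta^\circ\|\to0$ as well. With probability tending to one, $F$ is $8$-smooth and $\|\theta^*\|\le70\sqrt m$.

**Step 3: the error.** A pass at $x$ is determined by the products $U_r^\top y_r$, followed by the products $U_rv$ with $v=\Gamma x$. The vector $v$ is the same for every $r$.

Condition on the algorithm's randomness and on all these products. Each product is linear in the Gaussian matrices once the earlier ones are fixed. By induction on the queries, the conditional law of the matrices is that of
$$\bar U_r+\Pi_rU_r'\Pi,\qquad r=1,\dots,m.$$
Here $\bar U_r$ is known and the $U'_r$ are independent copies of the $U_r$. The projection $\Pi_r$ removes the span of the queried blocks $y_r$, and $\Pi$ removes the span of the vectors $v$. Each removes at most $N$ dimensions.

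Thus $y^\circ=\bar y+\xi$, where $\bar y$ is known and $\xi_r=\beta_r\Pi_rU_r'\Pi e_r$. Since $\sum_r\|\Pi e_r\|^2\ge m-N=m/2$, concentration of chi-squared variables gives
$$\|\xi\|^2\ge\frac1{3\nu^2m^2}$$
with probability tending to one, uniformly over algorithms. The vector $\xi$ is conditionally symmetric, so $\|\hat y-y^\circ\|\ge\|\xi\|$ with probability at least $1/2$.

For large $d_0$, with probability at least $1/3$, the instance is therefore admissible and $\|\hat\theta-\theta^*\|^2\ge1/(4\nu^2m^2)$. On this event the gap is at least $1/(64\nu m^2)$. The rescaling in (2) yields $\mathcal E_N^{\rm quad}=\Omega(LR^2/(\nu m^3))$, which is the claim. ∎

**Theorem 3 (Optimal error for quadratic losses).** Under Assumptions 1 and 2 with exact gradients, for every $S$ and every admissible choice of weights,
$$\mathcal E_N^{\rm quad}=O\Big(\min\Big\{\frac{LR^2}{N^{3/2}},\ \frac{L^2R^2}{\mu N^3}\Big\}\Big).$$
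The bound is tight up to a constant if the weights are balanced and $S\ge12N$.

*Proof.* The lower bound is Lemma 5. For the upper bound, we use $O(n)$ passes to reach error $O(\varepsilon)$, where
$$\lambda=\max\{\mu,Ln^{-3/2}\},\qquad \varepsilon=\psi(LRn^{-3/2})=\frac{L^2R^2}{\lambda n^3}\ge\frac{LR^2}{n^3}.$$
For bounded $n$, the output $0$ suffices, so assume $n^{-0.3}\le1/8$. Let $B=\lceil n^{0.9}\rceil$ and
$$\tau_i=\max\{Ln^{-0.3i},\varepsilon/R^2\},\qquad i=0,\dots,10.$$
Then $\tau_{10}R^2=\varepsilon$, and $A_0+\tau_iI\succeq\frac\lambda4I$ for all $i$. Starting from $\theta_0=0$, we construct points satisfying
$$\mathbb E\big[\Delta(\theta_i)+\tfrac{\tau_i}2\|\theta_i\|^2\big]=O(\tau_iR^2). \tag{8}$$
The constant may grow at each of the ten steps.

Given $\theta_i$, take $\tau=\tau_{i+1}$, and let $\theta^\tau$ minimize $G+\frac\tau2\|\cdot\|^2$. Compute the gradient estimate
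$$\hat g=\hat K_n\theta_i-D_0a=K(\theta_i-\theta^\tau)+e.$$
By (8), we have $\mathbb E\|\theta_i-\theta^\tau\|_K^2=O(\tau_iR^2)$ and $\mathbb E\|\theta_i\|^2=O(R^2)$. The first bound of Lemma 4 then gives $\mathbb E\|e\|_{K^{-1}}^2=O(\varepsilon)$.

Draw an independent $\hat K_B$. Apply Fact B to $\frac12v^\top\hat K_Bv-\hat g^\top v$, starting at zero, with $\delta=n^{-4}$. The components have smoothness constants $2L$, then $L/(4k^2)$ for $1\le k\le B$, and then $L/(4B^2)$ repeated $B$ times. Since $\sqrt{L/\lambda}\le n^{3/4}$,
$$\mathcal K=O\big(B+\sqrt{L/\lambda}\,\log B\big)=O(B).$$
The solve therefore costs $O(B\log n)=O(n)$ passes.

The eigenvalues of $K$ and $\hat K_B$ lie in $[\lambda/4,3L]$. So the output $v$ satisfies $\mathbb E\|v-\hat K_B^{-1}\hat g\|_K^2=O(n^{-1})\,\mathbb E\|\hat g\|_{K^{-1}}^2$. The second bound of Lemma 4, with $\rho=L/(\lambda B^2)\le n^{-0.3}$, now gives
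$$\mathbb E\|v-K^{-1}\hat g\|_K^2=O(n^{-0.3})\,\mathbb E\|\hat g\|_{K^{-1}}^2=O(n^{-0.3}\tau_iR^2).$$

Set $\theta_{i+1}=\theta_i-v$. Then $\theta_{i+1}-\theta^\tau=(K^{-1}\hat g-v)-K^{-1}e$, and hence
$$\mathbb E\|\theta_{i+1}-\theta^\tau\|_K^2=O(n^{-0.3}\tau_iR^2+\varepsilon)=O(\tau_{i+1}R^2).$$
The regularized minimum is at most $\min G+\tau_{i+1}R^2/2$, which proves (8) for $i+1$. The point $\theta_{10}$ has the required error. ∎

With fewer widths, the cosine expansion is finite. This gives a second separation from general losses.

**Proposition 2 (Quadratic losses with few widths).** Let $F$ be a convex quadratic, let the weights be equal and the gradients exact, and let $\Lambda=LR^2/\varepsilon\ge2$. Expected error $\varepsilon$ is attainable with
$$O\big((S+\sqrt\Lambda\log(2S))\log(S\Lambda)\big)$$
passes.

*Proof.* Use the orthonormal basis consisting of $1$ and $\sqrt2\cos(\pi k(j-\frac12)/S)$, $1\le k<S$, for the uniform measure on $j\in\{1,\dots,S\}$. Summing the cosines gives
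$$\|D_k\|\le\frac{\sqrt2}{2S\sin(\pi k/(2S))}\le\frac1k.$$
Thus $\bar A$ is a sum of $S$ positive semidefinite terms, with $\|A_0\|\le L$ and $\|A_k\|\le L/k^2$. Add the regularizer $\frac{\varepsilon}{2R^2}\|\theta\|^2$, and apply Fact B from the origin with $\delta=1/\Lambda$. ∎

For $S\approx\sqrt\Lambda$, quadratic losses thus need only $\Lambda^{1/2}$ passes up to logarithms. By Theorem 2, general smooth convex losses need order $\Lambda^{3/4}$.

## VI. Conclusion

For smooth convex losses with exact gradients and balanced weights, the best possible error on the ST objective is $\Theta(LR^2\min\{S,N\}/N^2)$. With many widths, nesting improves the Monte Carlo exponent from $1/2$ to exactly $1$, and to exactly $3/2$ for quadratic losses. The lower bounds use large dimension and hold for all randomized algorithms. We have not determined the optimal error for deterministic algorithms, for strongly convex losses with $S<2N$ and little noise, or for quadratic losses with $S<12N$. Distillation and nonconvex losses are outside the model.
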